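# The Computational Cost of Parameter-Wise Transfer Learning: Lattice-Based Lower Bounds and a Sharp Threshold for Multiscale Sources

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how many target observations an efficient procedure needs to decide which coefficients of a large source are copied to the target and which are dropped. The target design is isotropic Gaussian, the target sample size is polynomially related to the dimension $p$, and the nonzero coefficients lie between $1$ and $\exp(p^{o(1)})$ times the noise level. Under the Learning With Errors (LWE) assumption, the answer is determined within a factor $O(\log p)$ for every such source. For sources whose log-magnitudes follow a smooth increasing profile over a superpolynomial range, it is determined with the exact constant, under LWE with superpolynomial modulus. This threshold is strictly above the statistical one, and a guided algorithm attains it with nearly linearly many arithmetic operations. For contrasts with $h=p^\theta$ nonzero entries of sufficiently large polynomial size, polynomial-modulus LWE implies that efficient procedures need $(2-\varepsilon)h(1-\theta)/\theta$ observations, while $(1+\varepsilon)h$ suffice statistically.

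**Keywords** Transfer Learning; High-Dimensional Linear Regression; Statistical-Computational Gap; Learning With Errors

## 1 Introduction

A large source sample determines its own regression coefficients almost exactly. What remains for a small target sample is to decide which of them to keep. Li et al. (2022) and Tian & Feng (2023) make this decision source by source, and Chakraborty & Maity (2026) study the statistical cost of such adaptation. Qu (n.d.) proposes to make it parameter by parameter, correcting a source fit $\hat\beta^{(1)}$ through

$$\min_{\delta\in\mathbb R^p}\Big\{\frac1{2n_0}\big\|y^{(0)}-X^{(0)}(\hat\beta^{(1)}+\delta)\big\|_2^2+\lambda\sum_{j=1}^p\frac{|\delta_j|}{|\tilde\delta_j|^{\gamma}}\Big\}.$$

The guide $\tilde\delta$ must be zero-consistent, which means that it separates the zero entries of the contrast $\delta=\beta^{(0)}-\beta^{(1)}$ from the others. The aim is to match an oracle that knows the transferable parameters, at low computational cost. He et al. (2024) pursue a similar feature-wise aim.

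However, Qu's guide is built from a separate fit to the target. The theory therefore begins where the target can already be learned alone. This leaves open how few target observations suffice to find the transferable parameters, and whether an efficient procedure can work with so few.

Two lines of work bear on this question. The first proves hardness of sparse regression by reduction. Zhang et al. (2014) use ill-conditioned designs. Gupte et al. (2024) reduce from lattice problems, and for essentially isotropic Gaussian designs they obtain hardness in a regime where the coefficients are not identifiable. The second line treats identifiable isotropic models, but only for restricted algorithms: local search (Gamarnik & Zadik, 2022), first-order methods (Celentano et al., 2020) and low-degree polynomials (Bandeira et al., 2022). Such evidence needs care, because lattice reduction beats these methods for discrete coefficients when the noise is exponentially small (Gamarnik et al., 2021).

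This paper gives lower bounds against all efficient procedures in identifiable isotropic models with strong signals. They assume the hardness of LWE (Regev, 2009), which follows from the quantum hardness of worst-case lattice problems. Under conditions *(A1)–(A3)* below, the contributions are as follows.

First, when each target coefficient is either copied or zero, the efficient sample complexity is determined within $O(\log p)$ for every source. The lower bound allows unlimited source data and unlimited computation on them.

Second, for the multiscale sources of condition *(A4)*, the computational and statistical thresholds are both found with exact constants, and they differ. To my knowledge, no exact computational threshold inside the identifiable regime of a regression problem has previously been derived from a worst-case assumption.

Third, a gap is proved for sparse contrasts, the setting of Qu's oracle property, at polynomial signal-to-noise ratio and sparsity $p^\theta$ with $\theta<2/3$. Inside the gap a zero-consistent guide exists, but none can be computed efficiently.

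Several tools are borrowed. The lower bound uses the lossy-matrix argument of cryptography (Goldwasser et al., 2010; Micciancio & Peikert, 2013; Brakerski & Döttling, 2020). It also uses the lifting of uniform residues to Gaussian variables (Gupte et al., 2022; Vafa & Vaikuntanathan, 2025). The algorithm adapts the orthogonalized decoder of Barron & Cho (2012), and its error recursion is the state evolution of approximate message passing (Bayati & Montanari, 2011). The benefit of unequal amplitudes for iterative decoding is known in coding theory (Caire et al., 2004; Joseph & Barron, 2014). The new observation is that the lossy argument, applied to a window of coefficient sizes, can meet state evolution with no loss in the constant.

Section 2 gives the model and the algorithm. Section 3 gives the lower bounds and the thresholds. Section 4 concludes, and all proofs are in the appendix.

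## 2 Methodology

### 2.1. Model

The target ($k=0$) and the source ($k=1$) consist of independent observations

$$y_i^{(k)}={x_i^{(k)}}^\top\beta^{(k)}+\epsilon_i^{(k)},\qquad x_i^{(k)}\sim N(0,\Sigma^{(k)}),\quad \epsilon_i^{(k)}\sim N(0,1),\qquad i=1,\dots,n_k,$$

with noise independent of the covariates. Write $b=\beta^{(1)}$, with support $\mathcal S$ of size $s$. With $\odot$ denoting the entrywise product, the parameter space for the target is

$$\Theta(b)=\big\{b\odot z:\ z\in\{0,1\}^{\mathcal S}\big\}.$$

The unknown mask $z$ marks the transferable parameters. This is the linear version of adapting a pre-trained network by masking its weights (Mallya et al., 2018). An oracle that knows $z$ needs no target data.

Limits are taken as $p\to\infty$, and $\log$ is the natural logarithm. The conditions are:

*(A1)* $p^{c_0}\le n_0\le p$ for a fixed $c_0>0$, and $1\le|b_j|\le\rho$ for $j\in\mathcal S$, where $\rho\ge1$ and $\log\rho\le p^{o(1)}$;

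*(A2)* $\Sigma^{(0)}=I_p$.

The vector $b$ is treated as known except in Section 2.4.

### 2.2. Guided Masking

The algorithm alternates between forming a guide $\tilde\beta_t$ and turning it into transfer weights. Almost all target observations are reused in every round. A small fresh batch supplies the coefficients that keep the error of the guide nearly Gaussian despite this reuse. Triangular factors are taken with positive diagonal.

**Algorithm 1: Guided Masking**

**Input:** target data, $b$, $\rho$. **Output:** $\hat z$ and $\hat\beta^{(0)}=b\odot\hat z$.

Put $T=\lceil\log^2(p\rho)\rceil$ and $m=\lfloor\sqrt{n_0}\rfloor$. Set aside $T$ batches $(X'_t,y'_t)$ of $m$ observations each. Let $(X,y)$ be the remaining $n=n_0-Tm$ observations. Start from $\hat\beta_0=0$. For $t=0,\dots,T-1$:

1. Let $V_t$ be the orthonormal factor in the thin QR decomposition of $[\,y-X\hat\beta_0,\dots,y-X\hat\beta_t\,]$. Let $\sqrt m\,\hat c_t$ be the last column of the triangular factor of $[\,y_t'-X'_t\hat\beta_0,\dots,y'_t-X'_t\hat\beta_t\,]$.
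2. Compute
$$\tilde\beta_t=\hat\beta_t+X^\top V_t\hat c_t/\sqrt n,\qquad \tau_t=\|\hat c_t\|_2/\sqrt n.$$
3. With an independent $\xi_t\sim N(0,p^{-2}I_p)$, compute
$$w_j=\Big[1+\exp\big\{-b_j(\tilde\beta_{t,j}-b_j/2)/\tau_t^2\big\}\Big]^{-1},\qquad \hat\beta_{t+1}=b\odot w+\xi_t.$$

Return $\hat z_j=I\{w_j>1/2\}$ from the last round.

The perturbation $\xi_t$ only keeps the QR decompositions nondegenerate.

### 2.3. Oracle Transfer

**Definition 1** *(information profile)* For $g\sim N(0,1)$, let

$$\psi(x)=x^2\,\mathbb E\big(1+e^{x^2/2+xg}\big)^{-2},\qquad \Psi_b(\tau)=\sum_{j\in\mathcal S}\psi(|b_j|/\tau),\qquad \overline N(b)=\sup_{\tau>0}\Psi_b(\tau).$$

Here $\psi(x)/x^2$ is the minimum mean squared error for a fair bit $z_1$ observed as $xz_1+g$. The entropy of a discrete variable equals half the integral of this error over $x^2\in(0,\infty)$ (Guo et al., 2005). Hence

$$\int_{-\infty}^{\infty}\psi(e^v)\,dv=\log2.\tag{1}$$

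So $\Psi_b$ describes how the entropy $s\log2$ of the mask is spread over the scales $\log\tau$.

**Lemma 1** *(Gaussian guidance)* Under *(A1)* and *(A2)*, let $\sigma_t^2=1+\|\hat\beta_t-\beta^{(0)}\|_2^2$. On an enlarged probability space there is a $p\times T$ matrix $G$ of independent standard normals such that, with probability $1-o(1)$, for all $t<T$,

$$\tilde\beta_t=\beta^{(0)}+\tau_tG\lambda_t+\Delta_t,$$

where $\|\lambda_t\|_2=1$, $\|\Delta_t\|_2\le p^{o(1)}n_0^{-1/4}\sigma_t$ and $\sqrt{n_0}\,\tau_t=(1+o(1))\sigma_t$.

The remainder is small relative to the current error. It therefore does not accumulate, although the number of rounds diverges.

**Theorem 1** *(oracle transfer)* Assume *(A1)* and *(A2)*, and fix $\varepsilon\in(0,1)$. The following hold with probability $1-o(1)$, uniformly over $\beta^{(0)}\in\Theta(b)$.

(a) If $\Psi_b(\tau)\le(1-\varepsilon)n_0$ for all $\tau>\tau_*$, where $\tau_*\ge0$, then $\|\hat\beta^{(0)}-\beta^{(0)}\|_2\le3\sqrt{n_0}\,\tau_*+C_\varepsilon$.

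(b) If $n_0\ge(1+\varepsilon)\overline N(b)$, then $\hat z=z$.

### 2.4. Implementation

Algorithm 1 uses $n_0p^{1+o(1)}$ arithmetic operations, and $O(p)$-bit arithmetic suffices (Appendix A.1). A source of polynomial size can replace knowledge of $b$.

**Corollary 1** *(estimated source)* Suppose also that $n_1\ge p^3$ and that $\Lambda_{\min}(\Sigma^{(1)})$ is bounded away from zero. Let $\hat b$ be the source least squares estimator, with entries of magnitude below $1/2$ set to zero. Then Theorem 1 holds when the algorithm is run with $\hat b$. In case (b), its output equals the oracle estimator $\hat b\odot z$ with probability $1-o(1)$.

## 3 Computational Analysis

**Definition 2** *(efficient procedure)* A procedure may perform any computation on the source data, on $b$ and on the covariance matrices. It is *efficient* if the outcome is a randomized Boolean circuit of size $p^{O(1)}$, which is then applied to the target data rounded to $p^{O(1)}$ bits.

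Thus only the work done after seeing the target is restricted. The hardness assumption is decision LWE against polynomial-size circuits.

*(A3)* For every fixed $c\in(0,1)$, put $\ell=\lceil p^c\rceil$ and $q=\lceil p^3\rho\rceil$. Let $\omega,a_1,\dots,a_p$ be uniform on $\mathbb Z_q^\ell$, and let $e_j\sim N(0,\ell^2/q^2)$, all independent. Circuits of size $p^{O(1)}$ have advantage $p^{-\omega(1)}$, that is, smaller than every inverse polynomial, in distinguishing

$$\big(a_j,\ a_j^\top\omega/q+e_j \bmod 1\big)_{j\le p}$$

from independent uniform points of $\mathbb Z_q^\ell\times(\mathbb R/\mathbb Z)$.

A violation of *(A3)* would give polynomial-size quantum circuits that approximate the shortest vector length of every $\ell$-dimensional lattice within a factor $\tilde O(q)$, for infinitely many $\ell$ (Regev, 2009; Peikert et al., 2017). When $\rho=p^{O(1)}$, this is the standard assumption with polynomial modulus. In all cases $q\le\exp(\ell^{o(1)})$.

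### 3.1. Lower Bound for Arbitrary Sources

The following theorem limits the number of hypotheses that an efficient procedure can tell apart. Vectors indexed by $J\subseteq\{1,\dots,p\}$ are extended by zeros.

**Theorem 2** *(computational counting bound)* Assume *(A1)* and *(A3)*, and let the eigenvalues of $\Sigma^{(0)}$ lie in $[1/\kappa,\kappa]$ for a fixed $\kappa\ge1$. Let $z$ be uniform on a finite set $\mathcal Z\subset\mathbb Z^J$, $|\mathcal Z|\ge2$, that a polynomial-size circuit can sample within $o(1)$ in total variation. Let

$$\beta^{(0)}=\beta_*+d\odot z,\qquad d_{\min}=\min_{j\in J}|d_j|\ge1,\qquad R=\max_{z\in\mathcal Z}\frac{\|d\odot z\|_2}{d_{\min}},$$

where $\beta_*$ and $d$ are deterministic, and $\|\beta_*\|_2$, $\|d\|_\infty$ and $Rd_{\min}$ are at most $p\rho$. Let $B_k$ be the largest number of points of $\mathcal Z$ in a Hamming ball of radius $k$. Then every efficient procedure satisfies

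$$\mathbb P\big(\|\hat z-z\|_0\le k\big)\le\frac{B_k}{|\mathcal Z|}\,(R\log p)^{n_0}+o(1).$$

The bound is unchanged when $d$ is scaled up within the permitted range. To an efficient procedure, an observation is worth at most $\log(R\log p)$ nats, however strong the signal is.

For nonempty $J\subseteq\mathcal S$, define

$$N_J(b)=\frac{|J|\log2}{\log\big(\|b_J\|_2\log p\,/\min_{j\in J}|b_j|\big)},\qquad D(b)=\max_{x>0}\#\{j:x\le|b_j|<2x\}.$$

**Corollary 2** *(arbitrary sources)* Assume *(A1)*, *(A3)* and the eigenvalue condition of Theorem 2, and let the mask be uniform. Fix $\varepsilon\in(0,1)$, and fix $\gamma\in(0,1/2)$ with binary entropy less than $\varepsilon$ bits. If $n_0\le(1-\varepsilon)N_J(b)$, then with probability $1-o(1)$ every efficient procedure misclassifies more than $\gamma|J|$ parameters in $J$, and has

$$\|\hat\beta^{(0)}-\beta^{(0)}\|_2\ge\tfrac13\sqrt{\gamma|J|}\,\min_{j\in J}|b_j|.$$

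Moreover, for absolute constants $c,C>0$,

$$\max_JN_J(b)\ge cD(b)/\log p,\qquad \overline N(b)\le CD(b).$$

Under *(A1)–(A3)*, the efficient sample complexity therefore lies between $cD(b)/\log p$ and $CD(b)$. It is governed by the largest group of source coefficients of comparable size.

When all magnitudes equal $\mu$ and $n_0=o(s/\log s)$, efficient procedures are asymptotically no better than coin tossing. Yet exhaustive least squares recovers the mask from $(1+\varepsilon)s/\log_2\mu$ observations as $\mu\to\infty$. The order $s/\log s$ in this special case parallels the bound of Micciancio & Peikert (2013) for modular equations.

### 3.2. Sharp Threshold

The upper and lower bounds meet when the source has many scales.

*(A4)* The nonzero magnitudes of $b$ are $\exp\{Lf(j/s)\}$, $j=1,\dots,s$, with arbitrary signs and positions. Here $f\in C^1[0,1]$ is fixed, with $f(0)>0$ and $f'>0$. Also $s\ge p^{c}$ for a fixed $c>0$, $L/\log p\to\infty$, $L\le p^{o(1)}$, and $\rho=e^{Lf(1)}$.

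A procedure *succeeds* if it recovers the unknown pattern exactly with probability $1-o(1)$, uniformly over the parameter space. It *fails* if this probability is $o(1)$ for a uniformly drawn pattern.

**Theorem 3** *(sharp threshold)* Assume *(A2)–(A4)*. Let $n_0=\lfloor\alpha s\log2/L\rfloor$ for a fixed $\alpha>0$, and put

$$\alpha_{\rm stat}=\max_{0\le t\le1}\frac{t}{f(t)},\qquad \alpha_{\rm comp}=\max_{0\le t\le1}\frac1{f'(t)}.$$

Then $\alpha_{\rm stat}<\alpha_{\rm comp}$, and the following hold.

(a) If $\alpha<\alpha_{\rm stat}$, every procedure fails. If $\alpha>\alpha_{\rm stat}$, least squares over $\Theta(b)$ succeeds.

(b) If $\alpha<\alpha_{\rm comp}$, every efficient procedure fails. If $\alpha>\alpha_{\rm comp}$, Algorithm 1 succeeds.

(c) For $\alpha<\alpha_{\rm comp}$, let $t_\alpha=\sup\{t:\alpha f'(t)<1\}$. Suppose that $\alpha f'>1$ on $(t_\alpha,1]$, which holds for all but countably many $\alpha$. Then for every fixed $\varepsilon>0$, with probability $1-o(1)$ under the uniform mask,

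$$\frac1L\log\|\hat\beta^{(0)}-\beta^{(0)}\|_2\ \begin{cases}\le f(t_\alpha)+\varepsilon&\text{for Algorithm 1,}\\ \ge f(t_\alpha)-\varepsilon&\text{for every efficient procedure.}\end{cases}$$

Only the lower bounds for efficient procedures use *(A3)*.

The statistical threshold depends on the average density of coefficients between a given scale and the noise level. The computational threshold depends on the largest local density. Algorithm 1 works from large coefficients to small ones and stops at the first scale that is too crowded. Part (c) shows that no efficient procedure does better in the exponent.

For $f(t)=f(0)+t$, the ratio $\alpha_{\rm comp}/\alpha_{\rm stat}$ equals $1+f(0)$, which can be arbitrarily large.

### 3.3. Polynomial Signals and Sparse Contrasts

Theorem 3 needs a superpolynomial range of magnitudes. The next results need only polynomial signals, and hence only polynomial-modulus LWE.

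**Corollary 3** Assume *(A1)–(A3)* with $\rho=p^{O(1)}$, and fix $\varepsilon\in(0,1)$ and $\nu,c>0$.

(a) *(geometric source)* Let the nonzero magnitudes be $\mu s^{\nu j/s}$, $j\le s$, with $\mu\ge1$ and $s\ge p^c$. Every efficient procedure fails under the first condition below, and Algorithm 1 succeeds under the second:

$$n_0\le\frac{(1-\varepsilon)s}{(\nu+\frac12)\log_2s},\qquad\qquad n_0\ge\frac{(1+\varepsilon)s}{\nu\log_2s}.$$

Exhaustive least squares succeeds if $\mu\to\infty$ and $n_0\ge(1+\varepsilon)s/\log_2\mu$.

(b) *(sparse contrast)* Let $\beta^{(0)}=b+\delta$, where $\delta$ has exactly $h=\lfloor p^\theta\rfloor$ nonzero entries for a fixed $\theta\in(0,1)$. Let their magnitudes be at least $\mu\in[1,\rho]$. Every efficient procedure fails to recover the support of $\delta$ if

$$n_0\le(2-\varepsilon)\frac{1-\theta}{\theta}\,h,$$

even when all nonzero entries equal $\mu$. Best subset selection succeeds if $n_0\ge(1+\varepsilon)h$ and $\mu\ge p^{2/\varepsilon}$.

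(c) *(graded transfer)* Let $\beta^{(0)}_j=b_jz_j/K$ with $z_j\in\{0,\dots,K\}$. Suppose that $s\ge p^c$, that the nonzero magnitudes of $b$ are within a factor $p^\nu$ of each other, and that $p^{(\nu+1)/\varepsilon}\le K\le\min_{\mathcal S}|b_j|$. Every efficient procedure fails if $n_0\le(1-\varepsilon)s$, and rounded least squares on $\mathcal S$ succeeds if $n_0\ge(1+\varepsilon)s$. Exhaustive least squares succeeds with $n_0\ge\varepsilon s$ if $\min_{\mathcal S}|b_j|\ge K^{1+2/\varepsilon}$.

Part (b) gives a gap for every $\theta<2/3$, and its ratio is unbounded as $\theta\to0$. Thresholding a zero-consistent guide recovers the support of $\delta$, so no efficient procedure can produce such a guide inside the gap. With $b=0$, part (b) is a statement about ordinary sparse regression with independent standard normal covariates.

Part (c) is tight up to $1\pm\varepsilon$ and covers flat and power-law sources. With finely graded weights, efficient exact recovery needs as many observations as if only the support of the source were known.

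## 4 Conclusion

Under LWE, parameter-wise transfer with strong signals has a computational cost that well-conditioned designs and unlimited pre-training do not remove. For isotropic Gaussian designs and multiscale sources, the cost is known exactly, and a guided iteration is optimal among all efficient procedures.

A logarithmic factor remains in two natural cases. For a flat source with binary masks, the bounds are of order $s/\log s$ and $s$. For sparse contrasts, the lower bound is of order $h\log(p/h)/\log h$, while the Lasso uses order $h\log p$ observations (Wainwright, 2009). This paper does not close these gaps.

## REFERENCE

[1] Bandeira, A. S., A. El Alaoui, S. Hopkins, T. Schramm, A. S. Wein, and I. Zadik (2022). The Franz-Parisi Criterion and Computational Trade-offs in High Dimensional Statistics. *NeurIPS*.

[2] Barron, A. R., and S. Cho (2012). High-Rate Sparse Superposition Codes with Iteratively Optimal Estimates. *IEEE International Symposium on Information Theory*.

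[3] Bayati, M., and A. Montanari (2011). The Dynamics of Message Passing on Dense Graphs, with Applications to Compressed Sensing. *IEEE Transactions on Information Theory*, 57(2).

[4] Brakerski, Z., and N. Döttling (2020). Hardness of LWE on General Entropic Distributions. *EUROCRYPT*.

[5] Caire, G., R. R. Müller, and T. Tanaka (2004). Iterative Multiuser Joint Decoding: Optimal Power Allocation and Low-Complexity Implementation. *IEEE Transactions on Information Theory*, 50(9).

[6] Celentano, M., A. Montanari, and Y. Wu (2020). The Estimation Error of General First Order Methods. *COLT*.

[7] Chakraborty, A., and S. Maity (2026). The Statistical Cost of Adaptation in Multi-Source Transfer Learning. arXiv:2605.09471.

[8] Gamarnik, D., E. C. Kızıldağ, and I. Zadik (2021). Inference in High-Dimensional Linear Regression via Lattice Basis Reduction and Integer Relation Detection. *IEEE Transactions on Information Theory*, 67(12).

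[9] Gamarnik, D., and I. Zadik (2022). Sparse High-Dimensional Linear Regression. Estimating Squared Error and a Phase Transition. *The Annals of Statistics*, 50(2).

[10] Goldwasser, S., Y. T. Kalai, C. Peikert, and V. Vaikuntanathan (2010). Robustness of the Learning with Errors Assumption. *Innovations in Computer Science*.

[11] Guo, D., S. Shamai, and S. Verdú (2005). Mutual Information and Minimum Mean-Square Error in Gaussian Channels. *IEEE Transactions on Information Theory*, 51(4).

[12] Gupte, A., N. Vafa, and V. Vaikuntanathan (2022). Continuous LWE Is as Hard as LWE & Applications to Learning Gaussian Mixtures. *FOCS*.

[13] Gupte, A., N. Vafa, and V. Vaikuntanathan (2024). Sparse Linear Regression and Lattice Problems. *Theory of Cryptography Conference*.

[14] He, Z., Y. Sun, J. Liu, and R. Li (2024). AdaTrans: Feature-wise and Sample-wise Adaptive Transfer Learning for High-dimensional Regression. arXiv:2403.13565.

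[15] Joseph, A., and A. R. Barron (2014). Fast Sparse Superposition Codes Have Near Exponential Error Probability for $R<\mathcal C$. *IEEE Transactions on Information Theory*, 60(2).

[16] Li, G., and Y. Wei (2022). A Non-Asymptotic Framework for Approximate Message Passing in Spiked Models. arXiv:2208.03313.

[17] Li, S., T. T. Cai, and H. Li (2022). Transfer Learning for High-Dimensional Linear Regression: Prediction, Estimation and Minimax Optimality. *Journal of the Royal Statistical Society: Series B*, 84(1).

[18] Mallya, A., D. Davis, and S. Lazebnik (2018). Piggyback: Adapting a Single Network to Multiple Tasks by Learning to Mask Weights. *ECCV*.

[19] Micciancio, D., and C. Peikert (2013). Hardness of SIS and LWE with Small Parameters. *CRYPTO*.

[20] Peikert, C., O. Regev, and N. Stephens-Davidowitz (2017). Pseudorandomness of Ring-LWE for Any Ring and Modulus. *STOC*.

[21] Qu, X. (n.d.). Guided Transfer Learning for High-Dimensional Linear Regression. Manuscript, Xiamen University.

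[22] Regev, O. (2009). On Lattices, Learning with Errors, Random Linear Codes, and Cryptography. *Journal of the ACM*, 56(6).

[23] Tian, Y., and Y. Feng (2023). Transfer Learning Under High-Dimensional Generalized Linear Models. *Journal of the American Statistical Association*, 118(544).

[24] Vafa, N., and V. Vaikuntanathan (2025). Symmetric Perceptrons, Number Partitioning and Lattices. *STOC*.

[25] Wainwright, M. J. (2009). Sharp Thresholds for High-Dimensional and Noisy Sparsity Recovery Using $\ell_1$-Constrained Quadratic Programming (Lasso). *IEEE Transactions on Information Theory*, 55(5).

[26] Zhang, Y., M. J. Wainwright, and M. I. Jordan (2014). Lower Bounds on the Performance of Polynomial-Time Algorithms for Sparse Linear Regression. *COLT*.

## APPENDIX

## A Technical Proofs

Throughout, $\beta=\beta^{(0)}$, the norm $\|\cdot\|$ is the Euclidean or operator norm, and $p$ is large.

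### A.1. Analysis of Algorithm 1

By *(A1)*, $T\le p^{o(1)}$ and $n=(1-o(1))n_0$. None of the probability bounds below depends on $z$.

**Lemma 1** *(Gaussian guidance)*

*Proof.* Append the noise vector to $X$ as a last column. This gives an $n\times(p+1)$ standard Gaussian matrix $\bar X$. With $e_t=(\beta-\hat\beta_t,1)$, we have $y-X\hat\beta_t=\bar Xe_t$ and $\|e_t\|=\sigma_t$.

The perturbations $\xi_t$ make the $e_t$ linearly independent almost surely. Let $u_0,u_1,\dots$ be their Gram–Schmidt vectors. The columns $v_0,v_1,\dots$ of $V_t$ are then the Gram–Schmidt vectors of $\bar Xu_0,\bar Xu_1,\dots$. Let $P_t$ and $Q_t$ project onto the spans of $u_0,\dots,u_t$ and $v_0,\dots,v_t$, with $P_{-1}=0$ and $Q_{-1}=0$.

Let $\mathcal F_t$ be generated by the small batches, the perturbations, and $\bar Xu_i$, $\bar X^\top v_i$ for $i<t$. Then $u_t$ is $\mathcal F_t$-measurable. We show by induction that, given $\mathcal F_t$,

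$$Y_t=(I-Q_{t-1})\bar X(I-P_{t-1})$$

is a standard Gaussian map between the ranges of the two projections in this formula. This is clear for $t=0$.

Suppose it holds for $t$. Then $Y_tu_t=\chi_tv_t$, where $\chi_t^2$ is chi-square with $n-t$ degrees of freedom. The matrix $Y_t(I-P_t)$ is conditionally independent of this vector. Given also $Y_tu_t$, the vector $(I-P_t)Y_t^\top v_t$ is therefore $N(0,I-P_t)$. It is independent of the standard Gaussian map $Y_{t+1}=(I-Q_t)Y_t(I-P_t)$.

The remaining parts of $\bar Xu_t$ and $\bar X^\top v_t$ reveal nothing new. Indeed, $Q_{t-1}\bar Xu_t$ is $\mathcal F_t$-measurable, and $v_t^\top\bar Xu_i=0$ for $i<t$. This completes the induction.

Add to $(I-P_t)Y_t^\top v_t$ an auxiliary, conditionally independent $N(0,P_t)$ vector, and call the sum $g_t$. Then

$$\bar X^\top v_t=\chi_tu_t+g_t-P_tg_t,\tag{2}$$

where $g_0,\dots,g_{T-1}$ are independent $N(0,I_{p+1})$. Also $\|P_tg_t\|^2$ is chi-square with $t+1$ degrees of freedom. With probability $1-o(1)$, both $|\chi_t-\sqrt n|$ and $\|P_tg_t\|$ are at most $T\log p$ for every $t$.

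Write $[e_0,\dots,e_t]=U_tC_t$, where $U_t=[u_0,\dots,u_t]$ and $C_t$ is triangular with last column $c_t$. Batch $t$ is independent of $U_t$. Its augmented matrix $\bar X'_t$ thus makes $\bar X_t'U_t$ standard Gaussian of size $m\times(t+1)$.

By Bartlett's decomposition, the triangular factor $\Gamma_t$ of $\bar X_t'U_t$ has standard normal entries above the diagonal. Its squared diagonal entries are chi-square with $m,\dots,m-t$ degrees of freedom. Hence $\|\Gamma_t-\sqrt mI\|\le T\log p$ for all $t$ with probability $1-o(1)$. The triangular factor computed in Step 1 is $\Gamma_tC_t$, so

$$\hat c_t=\Gamma_tc_t/\sqrt m,\qquad\|\hat c_t-c_t\|\le p^{o(1)}n_0^{-1/4}\sigma_t.$$

Since $\|c_t\|=\sigma_t$, the statement about $\tau_t$ follows. By (2) and $U_tc_t=e_t$,

$$\Big\|\frac{\bar X^\top V_t\hat c_t}{\sqrt n}-e_t-\frac1{\sqrt n}\sum_{i\le t}\hat c_{t,i}\,g_i\Big\|\le p^{o(1)}n_0^{-1/4}\sigma_t.$$

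Keep the first $p$ coordinates. Let $G$ have the shortened $g_i$ as columns, and let $\lambda_t$ be $\hat c_t/\|\hat c_t\|$ padded with zeros. □

Because $\lambda_t$ depends on $G$, a uniform bound is needed. Uniformity over such low-dimensional coefficients is also used by Li & Wei (2022). Let $\eta_\tau$ be the map $\tilde\beta\mapsto b\odot w$ in Step 3, with $\tau_t=\tau$.

**Lemma 2** *(uniform denoising)* With probability $1-o(1)$, for all unit $\lambda\in\mathbb R^T$, all $\tau\in[1/p,p\rho]$ and all $\Delta\in\mathbb R^p$,

$$\|\eta_\tau(\beta+\tau G\lambda+\Delta)-\beta\|\le\tau\sqrt{\Psi_b(\tau)}+p^{o(1)}(\tau+\|\Delta\|).$$

*Proof.* Put $F(x,g)=x/(1+e^{x^2/2+xg})$ for $x>0$. Coordinates outside $\mathcal S$ have no error. For $j\in\mathcal S$,

$$|\eta_\tau(\beta+\tau g)_j-\beta_j|=\tau F(|b_j|/\tau,\pm g_j),$$

where the sign is that of $b_j(2z_j-1)$. Also $\mathbb EF(x,g)^2=\psi(x)$ for $g\sim N(0,1)$.

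If $x\ge4|g|$, the exponent in $F$ is at least $x^2/4$. Treating this case and its complement separately gives

$$F\le1+4|g|,\qquad|\partial_gF|+|x\,\partial_xF|\le C(1+|g|)^3.\tag{3}$$

In particular, $\sqrt{\psi(x)}$ is Lipschitz in $\log x$.

Let $\Lambda=\sqrt T\log p$. For $|g|\le\Lambda$, any real $u$ and any $x,x'>0$,

$$F(x',g+u)\le F(x,g)+C\Lambda^3\big(|u|+|\log(x'/x)|\big).\tag{4}$$

For $|u|\le\Lambda$ this follows from the mean value theorem. For $|u|>\Lambda$, the left side is at most $9|u|$ by (3).

With probability $1-o(1)$, all rows of $G$ have norm at most $\Lambda$. Take a $1/p$-net of the unit sphere of $\mathbb R^T$, and a grid of mesh $1/p$ for $\log\tau$. There are at most $\exp(p^{o(1)})$ pairs.

At a fixed pair $(\lambda,\tau)$, consider the variables

$$F\big(|b_j|/\tau,\pm(G\lambda)_j\big)^2\,I\{|(G\lambda)_j|\le\Lambda\},\qquad j\in\mathcal S.$$

They are independent, lie in $[0,25\Lambda^2]$, and have total mean at most $\Psi_b(\tau)$. By Bernstein's inequality, their sum exceeds $(\sqrt{\Psi_b(\tau)}+5\Lambda\sqrt x)^2$ with probability at most $e^{-x}$. Some $x\le p^{o(1)}$ therefore permits a union bound over all pairs.

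For general $(\lambda,\tau,\Delta)$, compare with the nearest pair using (4) and the triangle inequality. The error divided by $\tau$ increases by at most $C\Lambda^3(\|\Delta\|/\tau+2\Lambda/\sqrt p)$, while $\sqrt{\Psi_b}$ changes by at most $C/\sqrt p$. □

**Theorem 1** *(oracle transfer)*

*Proof.* Work on the events of Lemmas 1 and 2, and on $\max_t\|\xi_t\|\le2/\sqrt p$. Put $r_t=\|\hat\beta_t-\beta\|$. Since $r_t\le\|b\|+1$, every $\tau_t$ lies in $[1/p,p\rho]$. The two lemmas give

$$r_{t+1}\le\tau_t\sqrt{\Psi_b(\tau_t)}+o(\sigma_t).$$

The function $\tau^2\Psi_b(\tau)$ is a sum of minimum mean squared errors at noise level $\tau$, so it is nondecreasing. Under the hypothesis of (a), it is therefore at most $(1-\varepsilon)n_0\max(\tau,\tau_*)^2$ for every $\tau$. With $\vartheta=(1-\varepsilon/3)^2$, it follows that

$$r_{t+1}^2\le\vartheta\max\{1+r_t^2,\ n_0\tau_*^2\}.$$

Let $B=\max\{n_0\tau_*^2,(1-\vartheta)^{-1}\}$. Then $(r_{t+1}^2-B)_+\le\vartheta(r_t^2-B)_+$. Since $r_0^2\le p\rho^2$ and $T\ge\log^2(p\rho)$, both $r_{T-1}^2$ and $r_T^2$ are at most $B+1$. Rounding the weights at most doubles each coordinate error, which proves (a).

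For (b), apply this argument with $\tau_*=0$ and with $\varepsilon/2$ in place of $\varepsilon$. Then $\sigma_{T-1}=O(1)$, so

$$\|\tilde\beta_{T-1}-\beta\|_\infty\le\tau_{T-1}\Lambda+\|\Delta_{T-1}\|=o(1).$$

As $|b_j|\ge1$ on $\mathcal S$, every $\tilde\beta_{T-1,j}$ is on the correct side of $b_j/2$. □

*Finite precision.* With probability $1-o(1)$, the perturbations keep each $e_t$ at distance at least $1/(2\sqrt p)$ from the span of its predecessors. All Gram–Schmidt pivots and all $\tau_t$ are then at least $1/p$. All vectors have norm at most $(p\rho)^{O(1)}$. Each of the $O(T^3)$ vector operations magnifies errors by at most $(p\rho)^{O(1)}$, for a total factor $\exp(p^{o(1)})$. So $O(p)$-bit arithmetic preserves both conclusions, and Algorithm 1 is efficient in the sense of Definition 2.

**Corollary 1** *(estimated source)*

*Proof.* The source least squares error is $O_p(\sqrt{p/n_1})=O_p(1/p)$. With probability $1-o(1)$, the vector $\hat b$ therefore has support $\mathcal S$ and satisfies $\|\hat b-b\|\le p^{-3/4}$. Condition on such a source sample.

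The target laws under $b\odot z$ and $\hat b\odot z$ have Kullback–Leibler divergence at most $n_0\|\hat b-b\|^2/2=o(1)$. By (3), $\sup_\tau|\sqrt{\Psi_{\hat b}(\tau)}-\sqrt{\Psi_b(\tau)}|=o(1)$. Now apply Theorem 1 to $\hat b$, with a smaller $\varepsilon$. Its proof is unchanged when the magnitudes lie in $[1/2,2\rho]$. □

### A.2. Lower Bounds and Thresholds

A ball of radius $r\sqrt n$ in $\mathbb R^n$ has volume at most $(\sqrt{2\pi e}\,r)^n$. Placing a unit cube around each lattice point shows that it contains at most

$$\big(\sqrt{2\pi e}\,(r+\tfrac12)\big)^n\tag{5}$$

points of any translate of $\mathbb Z^n$. In this subsection $(X,y)$ is the whole target sample.

**Theorem 2** *(computational counting bound)*

*Proof.* The source data are independent of $z$ and of the target data. By averaging, it suffices to treat a fixed deterministic circuit. Put

$$M=\frac{d_{\min}}{\sqrt{\kappa\log p}},\qquad\varsigma_j=\frac{|d_j|}{M\sqrt\kappa}\ge\sqrt{\log p},\qquad\ell=\lceil p^{c_0/2}\rceil,\qquad q=\lceil p^3\rho\rceil.$$

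*Step 1: a design with prescribed residues.* Given $H\in(\mathbb R/\mathbb Z)^{n_0\times J}$, draw $X'$ with independent $N(0,\Sigma^{(0)}-I/\kappa)$ rows. For $j\notin J$, obtain $X_{ij}$ by adding an independent $N(0,1/\kappa)$ variable to $X'_{ij}$.

For $j\in J$, draw $g_{ij}$ from the coset $H_{ij}-X'_{ij}d_j/M+\mathbb Z$, with weights proportional to $\exp(-g^2/2\varsigma_j^2)$. Set $X_{ij}=X'_{ij}+Mg_{ij}/d_j$. By construction,

$$X_{ij}d_j/M\equiv H_{ij}\pmod1,\qquad j\in J.\tag{6}$$

The law used for $g_{ij}$ is that of a $N(0,\varsigma_j^2)$ variable given its residue modulo one. By Poisson summation, this residue has density

$$1+2\sum_{r\ge1}e^{-2\pi^2\varsigma_j^2r^2}\cos(2\pi ru)=1+O(p^{-19}).$$

If $H$ is uniform, the prescribed residues are uniform and independent of $X'$. The matrix $X$ is then within $O(p^{-17})$ in total variation of a matrix with independent $N(0,\Sigma^{(0)})$ rows.

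*Step 2: a test.* Given $H$, form $X$. Draw $z$ and $\epsilon\sim N(0,I)$ independently of $X$, and run the circuit on $X$ and $y=X(\beta_*+d\odot z)+\epsilon$. Accept if

$$\|\hat z-z\|_0\le k\quad\text{and}\quad\|X(d\odot z)\|\le\sqrt{2\kappa n_0}\,Rd_{\min}.\tag{7}$$

For uniform $H$, the second condition holds with probability $1-o(1)$. The acceptance probability is then within $o(1)$ of the probability to be bounded.

Now take instead

$$H=\Omega A/q+E\bmod1,\tag{8}$$

where $\Omega\in\mathbb Z_q^{n_0\times\ell}$ and $A\in\mathbb Z_q^{\ell\times J}$ are uniform, and $E$ has independent $N(0,\ell^2/q^2)$ entries. Each row of $H$, together with $A$, is an LWE instance with its own secret. Given $A$, the other rows can be simulated. Replacing the $n_0$ rows one at a time, *(A3)* shows that the acceptance probability changes by $o(1)$.

To justify the use of *(A3)*, note that the test has a polynomial-size Boolean implementation. The entries of $\beta_*$, $d$ and $(\Sigma^{(0)}-I/\kappa)^{1/2}$ are hard-wired to polynomially many bits. One-dimensional continuous and discrete Gaussians can be sampled to such accuracy in polynomial time. Under both laws of $H$, every entry of $X$ and $y$ has density at most $\exp(p^{o(1)})$. Carrying $p$ more bits than the circuit reads thus reproduces its input with probability $1-o(1)$. The norm in (7) need only be checked within an additive error of one.

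*Step 3: counting under (8).* Multiply (6) by the integers $z_j$ and sum over $j\in J$. This gives

$$\zeta:=X(d\odot z)/M-Ez\ \in\ \Omega(Az)/q+\mathbb Z^{n_0}.$$

The coset depends on $z$ only through $Az\bmod q$, which takes at most $q^\ell$ values. The response is

$$y=X\beta_*+M\zeta+MEz+\epsilon.$$

Since $\max(1,M)\le d_{\min}$ and $d_{\min}\|z\|\le p\rho$,

$$\max(1,M)\,\mathbb E\|Ez\|\le\sqrt{n_0}\,(\ell/q)\,p\rho\le2/p.$$

Two unit-covariance Gaussian laws are at total variation distance at most the distance between their means. So replacing $y$ by $y'=X\beta_*+M\zeta+\epsilon$ changes the acceptance probability by $o(1)$. We may also assume $\|Ez\|\le1$.

On acceptance, (7) then gives $\|\zeta\|\le C\kappa R\sqrt{n_0\log p}$. By (5), $\zeta$ lies in a set determined by $\Omega$, of size at most

$$q^\ell\big(C'\kappa R\sqrt{\log p}\big)^{n_0}\le(R\log p)^{n_0}.$$

Here we used $R\ge1$ and $\ell\log q=o(n_0)$.

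Condition on $(\Omega,A,E,X,\epsilon)$, under which $z$ is still uniform. The output of the circuit on $(X,y')$ is a function of $\zeta$. It thus takes at most $(R\log p)^{n_0}$ values on acceptance. Each value is within Hamming distance $k$ of at most $B_k$ points of $\mathcal Z$. This proves the bound. □

**Corollary 2** *(arbitrary sources)*

*Proof.* Fix the mask outside $J$ at the value most favourable to the procedure, and absorb these coordinates into $\beta_*$. Apply Theorem 2 with $d=b_J$, $\mathcal Z=\{0,1\}^J$ and $k=\lfloor\gamma|J|\rfloor$.

The hypothesis on $n_0$ gives $(R\log p)^{n_0}\le2^{(1-\varepsilon)|J|}$. Also $B_k\le2^{H_2(\gamma)|J|}$, where $H_2$ is the binary entropy. Since $|J|\ge n_0\to\infty$, the bound tends to zero.

Any efficient estimator of $\beta$ gives an efficient estimator of $z$, by rounding each coordinate to the nearer of $0$ and $b_j$. Even with finite precision, a wrong bit forces a coordinate error of at least $|b_j|/3$. This proves the error bound.

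For a band $J$ attaining $D(b)$, the denominator of $N_J(b)$ is at most $\log(2\sqrt p\log p)$. Hence $N_J(b)\ge cD(b)/\log p$.

Finally, the minimum mean squared error of a bit is at most the error probability of the midpoint test. So $\psi(x)\le x^2e^{-x^2/8}$, and therefore

$$\psi(e^v)\le Ce^{-|v|}.\tag{9}$$

Summing (9) over dyadic bands gives $\overline N(b)\le CD(b)$. □

Two further facts are needed. First, suppose that the numbers $\log|b_j|$, $j\in J$, are at least $\varpi$ apart, where $\varpi\to0$. Then, uniformly in $\tau$,

$$\varpi\sum_{j\in J}\psi(|b_j|/\tau)\le\int\sup_{|v'-v|\le\varpi}\psi(e^{v'})\,dv=\log2+o(1).\tag{10}$$

The equality follows from (1), (9), continuity and dominated convergence.

Second, under *(A2)*, any fixed $\beta'\ne\beta$ satisfies

$$\mathbb P\big(\|y-X\beta'\|\le\|y-X\beta\|\big)\le\mathbb Ee^{-\|X(\beta'-\beta)\|^2/8}=\big(1+\|\beta'-\beta\|^2/4\big)^{-n_0/2}.\tag{11}$$

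**Theorem 3** *(sharp threshold)*

*Proof.* Condition *(A4)* and the choice of $n_0$ imply *(A1)*. Label the coordinates so that $|b_j|=e^{Lf(j/s)}$. Since $f(t)\ge f(0)+t\min f'$ and $f(0)>0$, we have $\alpha_{\rm stat}<\alpha_{\rm comp}$.

*(a)* There are $2^{j-1}$ masks whose last disagreement with $z$ is at $j$. By (11), least squares errs with probability at most

$$\sum_{j\le s}2^j(|b_j|/2)^{-n_0}=\sum_{j\le s}2^{\,s\{j/s-\alpha f(j/s)+o(1)\}}.$$

If $\alpha>\alpha_{\rm stat}$, the continuous function $t-\alpha f(t)$ is negative on $[0,1]$. The sum then tends to zero.

If $\alpha<\alpha_{\rm stat}$, choose $t$ with $t>\alpha f(t)$, and let $J=\{j\le ts\}$. Reveal the mask outside $J$ and subtract its contribution from $y$. With probability $1-o(1)$, the remaining response lies in the centred ball of radius $r\sqrt{n_0}$, where $r=2(1+\|b_J\|^2)^{1/2}$.

Given $X$ and $z$, the density of the response is at most $(2\pi)^{-n_0/2}$. Given $X$, the revealed bits and any other randomness, the decision regions of different masks are disjoint. The probability of recovery is therefore at most

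$$2^{-|J|}(\sqrt e\,r)^{n_0}+o(1)\le2^{\,s\{\alpha f(t)-t+o(1)\}}+o(1)\to0.$$

*Lower bounds in (b) and (c).* Let $\alpha<\alpha_{\rm comp}$. By continuity, there is a fixed nondegenerate interval $[t',t'']$ on which $\alpha f'<1$, with $t'$ as close to $t_\alpha$ as desired. Put $J=\{j:t'<j/s\le t''\}$. Then

$$\log\big(\|b_J\|\log p/\min_J|b_j|\big)\le L\{f(t'')-f(t')\}+O(\log p).$$

Since $L/\log p\to\infty$,

$$\limsup\frac{n_0}{N_J(b)}\le\alpha\,\frac{f(t'')-f(t')}{t''-t'}<1.$$

By Corollary 2, every efficient procedure fails. Its error is at least $e^{Lf(t')}$ with probability $1-o(1)$.

*Upper bound in (b).* The log-magnitudes are at least $(L/s)\min f'$ apart. By (10),

$$\overline N(b)\le(\alpha_{\rm comp}+o(1))\,s\log2/L.$$

Theorem 1(b) applies when $\alpha>\alpha_{\rm comp}$.

*Upper bound in (c).* If $t_\alpha=1$, the trivial bound $\|b\|\le\sqrt s\,e^{Lf(1)}$ suffices. Otherwise fix $t_\alpha<t_1<t_0<1$, and let $\tau\ge\tau_*=e^{Lf(t_0)}$.

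By (9), the indices $j\le t_1s$ contribute at most $Cse^{-L\{f(t_0)-f(t_1)\}}=o(1)$ to $\Psi_b(\tau)$. By (10), the others contribute at most

$$\frac{(1+o(1))\,n_0}{\alpha\min_{[t_1,1]}f'}.$$

The denominator exceeds one. Theorem 1(a) thus bounds the error by $e^{L\{f(t_0)+o(1)\}}$. Take $t_0$ close to $t_\alpha$.

It remains to check that the exceptional values of $\alpha$ are countable. If $\alpha f'(t)=1$ for some $t>t_\alpha$, then $t_{\alpha'}\ge t$ for every $\alpha'<\alpha$. So $\alpha$ is a jump of the monotone function $\alpha\mapsto t_\alpha$, and there are at most countably many jumps. □

**Corollary 3**

*Proof.* *(a)* With $J=\mathcal S$, the denominator of $N_J(b)$ is at most $(\nu+\frac12+o(1))\log s$. Corollary 2 gives the lower bound. The log-magnitudes are $\nu\log s/s$ apart, so (10) and Theorem 1(b) give the upper bound. By (11), exhaustive least squares errs with probability at most $2^s(\mu/2)^{-n_0}\to0$.

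*(b)* Apply Theorem 2 with $\beta_*=b$, $J=\{1,\dots,p\}$, $d_j=\mu$ and $k=0$. Let $\mathcal Z$ be the set of binary vectors with $h$ ones. Then $R=\sqrt h$, and

$$\log|\mathcal Z|\ge(1-\theta)h\log p,\qquad\log(R\log p)=(\theta/2+o(1))\log p.$$

This gives the lower bound.

For the upper bound, regress $y-Xb$ on each set $I$ of $h$ columns, and put $n'=n_0-h\ge\varepsilon h$. The residual sum of squares is distributed as $(1+\|\delta_{I^c}\|^2)\chi^2_{n'}$. For the true support, it is at most $2n'$ with probability $1-o(1)$.

Every other set has $\|\delta_{I^c}\|\ge\mu$. Since $\mathbb P(\chi^2_{n'}\le xn')\le(ex)^{n'/2}$, the probability that some other set has residual sum at most $2n'$ is at most

$$p^h(3/\mu)^{\varepsilon h}\le(3/p)^h\to0.$$

*(c)* Apply Theorem 2 with $\beta_*=0$, $d=b_{\mathcal S}/K$, $\mathcal Z=\{0,\dots,K\}^{\mathcal S}$ and $k=0$. Here $R\log p\le Kp^{\nu+1}\le K^{1+\varepsilon}$. For $n_0\le(1-\varepsilon)s$, the probability of recovery is at most $K^{-\varepsilon^2s}+o(1)$.

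If $n_0\ge(1+\varepsilon)s$, the smallest singular value of $X_{\mathcal S}$ is at least $c_\varepsilon\sqrt s$ with probability $1-o(1)$. Least squares on $\mathcal S$ then has entrywise error $O_p(\sqrt{\log s/s})$. The grid spacings $|b_j|/K$ are at least one, so rounding is exact.

Finally, suppose that $\min_{\mathcal S}|b_j|\ge K^{1+2/\varepsilon}$ and $n_0\ge\varepsilon s$. By (11), exhaustive least squares errs with probability at most

$$(2K)^s(K^{2/\varepsilon}/2)^{-\varepsilon s}\le(4/K)^s\to0.\qquad\square$$
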